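# The critical angle of a data-driven predictor: a sharp stability certificate for predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The angle between the restricted behavior of a plant and its estimate from noisy data can be bounded from the data. We give an explicit bound on how large this angle may be in closed loop. Every predictor subspace has a *critical angle*, computed from singular values of its leading rows. If the estimation angle plus an explicit horizon term is below the critical angle, one predictive scheme makes the inputs and outputs of every linear plant within the estimation angle practically exponentially stable. The predictor need not be causal or shift invariant. The condition is sharp: at equality, there are a predictor and a time-invariant plant that no controller stabilizes. For the exact predictor of any controllable linear time-invariant (LTI) plant, the certified angle approaches the optimal gap margin of strictly causal controllers. No controller, even a nonlinear one, exceeds this limit once time-varying mismatch with sufficiently long finite memory is admitted. For LTI plants of known complexity, we obtain a sufficient noise threshold that is computable from one short record.

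**Keywords:** Robust data-driven predictive control, behavioral approach, uncertainty quantification, gap metric, principal angles.

## 1 Introduction

Data-driven predictive control (DDPC) replaces the model in a predictive controller by a subspace of finite-length trajectories [2], usually obtained through the fundamental lemma [3]. With noisy data, this subspace differs from the restricted behavior of the plant. In general, it is not the restricted behavior of any causal time-invariant system of the same complexity. Closed-loop guarantees are available for several regularized schemes (see, e.g., [4, 5]). They typically assert practical stability for sufficiently small noise, with a threshold that involves constants of the unknown plant.

Alsalti, Barkey, Lopez and Müller [1] proposed an efficient scheme (eDDPC) whose predictor is built from the kernel of a shallow Hankel matrix. They bound the principal angles between the estimated and true restricted behaviors and deduce practical stability. Their angle bound is computable from data, but their stability theorem is qualitative, as they point out. To turn the bound into a certificate, one must know *how large an angle can be tolerated*.

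For a causal model on an infinite horizon, the answer is the classical optimal gap margin [6, 7, 8]. For finite windows, Padoan et al. [9] introduced the $L$-gap and left its relation to classical uncertainty models open. Later works study other distances [10], the effect of the angle on open-loop prediction [11], and projection-based formulations of DDPC [12]. The classical gap and margin were approximated from data in [13]. A different approach [14] gives matrix inequalities for quadratic stabilization of autoregressive models with bounded equation errors. To our knowledge, none of these works gives a sharp closed-loop threshold for the angle to a given finite-window subspace.

*Contributions:* First, we associate a critical angle $\varphi^*$ with any predictor and show that it is the exact limit for linear causal control on one window (Theorem 1). The control law is that of unconstrained eDDPC with a *negative* slack weight.

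Second, let the window have length $L$, and let its first $h$ samples serve for initialization. We give a scheme that stabilizes every linear plant within angle $\theta$ of the predictor whenever

$$\theta+\psi<\varphi^*,\qquad \sin^2\psi=\frac1{\lfloor L/h\rfloor}. \tag{1}$$

All constants are explicit (Theorem 2). This yields a noise threshold for the short-data predictor of [1] and a sufficient test for input and output constraint satisfaction (Corollaries 1 and 2).

Third, we show that (1) cannot be relaxed (Proposition 1). For exact predictors of controllable plants, it asymptotically attains the optimal gap margin of strictly causal controllers. This limit is optimal among all controllers when time-varying mismatch with sufficiently long memory is admitted (Theorem 3).

Several ingredients have precedents. Inertia conditions for indefinite quadratic forms are standard in $H_\infty$ control [15], and minimizing over time cuts is modeled on Arveson's distance formula [16, 8]. Subtracting angles is familiar from gap-metric robustness [17]. The restart argument uses ideas from predictive control without terminal conditions [18] and contractive predictive control [19]. The converse is in the spirit of [20]. What is new is a finite, plant-independent certificate for an arbitrary subspace and arbitrary initial conditions.

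Section 2 contains background material. Section 3 introduces the critical angle. Section 4 presents the scheme and its guarantees, and Section 5 treats optimality. Section 6 gives two analytic examples, and Section 7 concludes the paper.

*Notation:* Norms are Euclidean or spectral unless indicated otherwise, and energy means squared norm. The singular values $s_1(M)\ge s_2(M)\ge\cdots$ are padded with zeros. We write $w_t=(u_t,y_t)\in\mathbb R^q$, where $q=m+p$ and $m,p\geq1$. The window $w_{[a,b]}$ is stacked in the order $u_a,y_a,\dots,u_b,y_b$. The Hankel matrix of depth $d$ is $\mathscr H_d(w)$.

## 2 Preliminaries

### 2.1 Plants, predictors and angles

A *linear plant* is a system

$$x_{t+1}=A_tx_t+B_tu_t,\qquad y_t=C_tx_t+D_tu_t,\qquad t\ge0,$$

with arbitrary finite state dimension and arbitrary initial state. For an LTI plant $\mathscr B$ of order $n$ and lag $\ell$, the space $\mathscr B|_L$ of length-$L$ trajectories has dimension $mL+n$ when $L\ge\ell$ [21].

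A *predictor* is any subspace $\mathcal V=\operatorname{im}\widehat P\subseteq\mathbb R^{qL}$. We take $\widehat P^\top\widehat P=I$ and put $Q=I-\widehat P\widehat P^\top$.

**Definition 1.** A plant is *within angle* $\theta\in[0,\pi/2]$ *of* $\mathcal V$ if all its trajectories satisfy

$$\|Qw_{[\tau,\tau+L-1]}\|\le\sin\theta\,\|w_{[\tau,\tau+L-1]}\|\qquad\text{for all }\tau\ge0. \tag{2}$$

For an LTI plant with $\dim\mathscr B|_L=\dim\mathcal V$, this says that the largest principal angle between the two subspaces is at most $\theta$.

A *controller* consists of a starting time $t_0\geq1$ and arbitrary maps that determine $u_t$, for $t\ge t_0$, from the measurements up to time $t-1$. It *stabilizes* a plant if, without noise, $w_t\to0$ for every initial state and all inputs applied before $t_0$.

**Assumption 1.** The measurements are $\widetilde w_t=(u_t,y_t+\varepsilon_t)$, with $\|\varepsilon_t\|_\infty\le\bar\varepsilon$.

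### 2.2 The optimal gap margin

Let $\mathscr B$ be a controllable LTI plant with minimal realization $(A,B,C,D)$ and transfer matrix $G$. A *past from rest* is a finitely supported sequence $v^-=(\dots,w_{-2},w_{-1},u_0)$ generated from the zero state. Let $f(v^-)$ be the least energy $\|y_0\|^2+\sum_{t\ge1}\|w_t\|^2$ of a continuation. It depends only on $(x_0,u_0)$. Define $\varphi_\infty\in[0,\pi/2]$ by

$$\sin^2\varphi_\infty=\inf_{v^-\neq0}\frac{\|v^-\|^2}{\|v^-\|^2+f(v^-)}. \tag{3}$$

The following lemma restates a classical formula [6, 7].

**Lemma 1.** *The number $\sin\varphi_\infty$ is the optimal gap margin*

$$\sup_{K}\ \left\|\begin{bmatrix}I\\G\end{bmatrix}(I-KG)^{-1}\begin{bmatrix}I&-K\end{bmatrix}\right\|_{H_\infty}^{-1},$$

*where $K$ ranges over the strictly causal, internally stabilizing LTI controllers.*

*Proof.* See Appendix A.

## 3 The critical angle of a predictor

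Fix $1\le h<L$. For $0\le j<L$, define

$$\mathcal U_j=\{w\in\mathbb R^{qL}: w_0=\dots=w_{j-1}=0\},\qquad \mathcal Y_j=\{w\in\mathcal U_j:u_j=0\},$$

and let $\mathcal U_L=\{0\}$. The space $\mathcal Y_j$ has $p(L-j)$ output coordinates and $m(L-j-1)$ input coordinates.

**Definition 2.** The *critical angle* of $\mathcal V$ is

$$\varphi^*=\min_{h\le j<L}\varphi_j,\qquad \varphi_j=\arcsin s_{p(L-j)}\big(Q|_{\mathcal Y_j}\big).$$

By Weyl's inequality, $\sin\varphi^*$ is 1-Lipschitz in $Q$. It can be read directly from $\widehat P$.

**Lemma 2.** *Let $\widehat P$ have $\nu\ge mL$ columns, and let $P_1$ consist of its rows up to and including $u_j$. Then $\sin\varphi_j=s_{\nu-m(L-j-1)}(P_1)$. For $\nu=mL+n$, this is $s_{m(j+1)+n}(P_1)$.*

*Proof.* Let $P_2$ contain the remaining rows, and put $\mu=m(L-j-1)+1$. By definition, $\sin^2\varphi_j$ is the $\mu$-th smallest eigenvalue of $I-P_2P_2^\top$, namely $1-s_\mu(P_2)^2$. This is also the $\mu$-th smallest eigenvalue of $P_1^\top P_1=I-P_2^\top P_2$. ∎

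Choose design angles $0<\theta<\varphi<\pi/2$ with $\varphi\le\varphi^*$, and define $r,g>0$ by

$$r^2=\frac{\sin\theta\,\sin\varphi}{\cos(\varphi-\theta)},\qquad g=\frac1{\sin(\varphi-\theta)}. \tag{4}$$

Let $\widehat P_{<j}$ contain the first $qj$ rows of $\widehat P$, and let $\widehat P_{u_j}$ contain the next $m$ rows. For $h\le j<L$, the feedback gains are

$$K_j=\widehat P_{u_j}\widehat P_{<j}^\top\big(\widehat P_{<j}\widehat P_{<j}^\top-r^2I\big)^{-1}. \tag{5}$$

The following theorem is the main result of this section.

**Theorem 1.**

*(i) Suppose that some linear plant is within angle $\theta$ of $\mathcal V$. Then $r>\sin\theta$ and the gains (5) exist. Let $e\ge0$, and let $w\in\mathbb R^{qL}$ satisfy*

$$u_j=K_jw_{[0,j-1]}\quad(h\le j<L),\qquad \|Qw\|\le\sin\theta\,\|w\|+e.$$

*Then*

$$\|w\|\le g\,\|w_{[0,h-1]}\|+\frac{e}{r-\sin\theta}. \tag{6}$$

*(ii) For any gains $K'_j$, there is $w\ne0$ with $w_{[0,h-1]}=0$, $u_j=K'_jw_{[0,j-1]}$ for $h\le j<L$, and $\|Qw\|\le\sin\varphi^*\|w\|$. Hence no linear causal law admits a bound of the form (6) at an angle $\theta\ge\varphi^*$.*

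*Proof.* See Appendix B.

**Remark 1.** With identity stage weight and without terminal or inequality constraints, the robust eDDPC problem of [1] with $j$ past samples reads

$$\begin{aligned}\min_{\beta,\widehat w,\sigma}\quad&\|\widehat w_{[j,L-1]}\|^2+\lambda_\beta\|\beta\|^2+\lambda_\sigma\|\sigma\|^2\\ \text{s.t.}\quad&\widehat w+\sigma=\widehat P\beta,\qquad \widehat w_{[0,j-1]}=\widetilde w_{[0,j-1]}.\end{aligned} \tag{7}$$

For $\lambda_\beta=0$, eliminating $\beta$ and $\sigma$ leaves $\lambda_\sigma\widehat w^\top(Q+\lambda_\sigma^{-1}I)\widehat w$, up to a constant. Appendix B shows that (5) gives the first input at the stationary point of this form for $\lambda_\sigma=-1/r^2$. The correspondence requires slack variables on inputs as well as outputs, which [1] introduced for its stability proof.

## 4 Robust predictive control below the critical angle

### 4.1 Robust scheme

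Let $N=\lfloor L/h\rfloor\ge2$, and suppose that (1) holds with $\theta>0$. Choose $\varphi<\pi/2$ with $\theta+\psi<\varphi\le\varphi^*$. Then $g^2<N$, so we can choose $\rho\in(0,1)$ such that

$$g_\rho:=\sqrt{1+(N-1)\rho^2}>g.$$

The scheme holds its window fixed while the present time moves through it. It restarts when a block of $h$ measurements has contracted or when no full block remains.

---

**Algorithm 1.** Robust DDPC with a held window

**Input:** $\widehat P$, $h$, $\theta$, $\varphi$, $\rho$ and $\widetilde w_{[0,h-1]}$.

**Offline phase:** Compute the gains (5).

**Online phase:** Set $\tau=0$.

1. Set $E=\|\widetilde w_{[\tau,\tau+h-1]}\|$ and $i=1$.
2. For $j=ih,\dots,(i+1)h-1$, apply $u_{\tau+j}=K_j\widetilde w_{[\tau,\tau+j-1]}$.
3. If $\|\widetilde w_{[\tau+ih,\tau+(i+1)h-1]}\|\le\rho E$ or $i=N-1$, replace $\tau$ by $\tau+ih$ and go to Step 1. Otherwise, increase $i$ by one and go to Step 2.

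---

Each input requires one matrix-vector product.

### 4.2 Stability guarantees

Define

$$\eta=\frac{(1+\sin\theta)\sqrt{pL}}{r-\sin\theta}\,\bar\varepsilon,\qquad \bar\eta=\Big(1+\frac{g\,g_\rho}{g_\rho-g}\Big)\eta .$$

**Theorem 2.** *Let Assumption 1 and condition (1) hold, with parameters chosen as in Section 4.1. For every linear plant within angle $\theta$ of $\mathcal V$ and every initial trajectory, Algorithm 1 gives*

$$\|\widetilde w_t\|\le g\,\rho^{\lfloor t/L\rfloor}\|\widetilde w_{[0,h-1]}\|+\bar\eta,\qquad t\ge0. \tag{8}$$

*Without online noise, it also gives*

$$\sum_{t\ge h}\|w_t\|^2\le\frac{\cot^2(\varphi-\theta)}{1-\rho^2}\,\|w_{[0,h-1]}\|^2. \tag{9}$$

*Proof.* See Appendix C.

No constant of the plant appears in these bounds. The residual $\bar\eta$ is linear in the online noise, and an error in the predictor alone causes no residual.

We now apply the theorem to short data. Let $\widetilde w$ be an offline record of length $T$ from an LTI plant of known order $n$ and lag $\ell$. Fix $\ell<d\le\min\{L,T\}$ and proceed as follows.

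1. Let the rows of $\widehat R_d$ be an orthonormal basis of the orthogonal complement of the $md+n$ leading left singular vectors of $\mathscr H_d(\widetilde w)$.
2. Form $\widehat\Gamma$ from any selection, without repetition, of the rows of the $L-d+1$ shifts of $\widehat R_d$.
3. Let $\mathcal V$ be the orthogonal complement of the $pL-n$ leading right singular vectors of $\widehat\Gamma$.

For the row selection of [1], $\mathcal V$ is its truncated-SVD predictor. As in [1], put $\delta_1=s_{pL-n}(\widehat\Gamma)$ and $\delta_2=s_{md+n}(\mathscr H_d(\widetilde w))$.

**Corollary 1.** *Let the offline and online measurements satisfy Assumption 1, and let $L\geq2h$. Suppose that*

$$0<\bar\varepsilon<\frac{\delta_1\delta_2\,\sin(\varphi^*-\psi)}{d\sqrt{p(T-d+1)}}. \tag{10}$$

*Then Theorem 2 applies to the true plant with $\sin\theta=\bar\varepsilon d\sqrt{p(T-d+1)}/(\delta_1\delta_2)$.*

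*Proof.* See Appendix C.

The right-hand side of (10) is computed from the noisy record. No assumption on the noise-free Hankel matrix is needed.

The gains (5) also provide a tube around any planned trajectory $v\in\mathcal V$. Write $v_j^u$ for its inputs and define

$$R(v)=g\|(\widetilde w-v)_{[0,h-1]}\|+\frac{\sin\theta}{r-\sin\theta}\|v\|+\eta .$$

**Corollary 2.** *In the setting of Theorem 2, let $\mathbb W\subseteq\mathbb R^q$ contain the closed ball of radius $\omega$ about the origin. Suppose that $v\in\mathcal V$ satisfies:*

*(a) $\mathbb W$ contains the closed ball of radius $R(v)+\sqrt p\,\bar\varepsilon$ about $v_j$, for $h\le j<L$;*

*(b) $g\big(\|v_{[L-h,L-1]}\|+R(v)\big)+\bar\eta+\sqrt p\,\bar\varepsilon\le\omega$.*

*Apply $u_j=v_j^u+K_j(\widetilde w-v)_{[0,j-1]}$ for $h\le j<L$, and then run Algorithm 1 from $\tau=L-h$. Then $w_t\in\mathbb W$ for all $t\ge h$, and (8) holds with the time origin shifted to $L-h$.*

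*Proof.* See Appendix C.

For a polytope $\mathbb W$, conditions (a) and (b) are second-order cone representable in $v$. The plan can therefore be optimized by convex programming.

## 5 Optimality of the threshold

We first show that no weaker inequality between $\theta$, $\psi$ and $\varphi^*$ suffices, whatever controller is used.

**Proposition 1.** *Let $m=p=1$, $L=Nh$ with $N\geq2$, and $0\le\theta\le\pi/2-\psi$. There are a predictor with $\varphi^*=\theta+\psi$ and a first-order LTI plant within angle $\theta$ of it that no controller stabilizes.*

*Proof.* Take the plant $y_{t+1}=y_t$, on which the input has no effect. Let $e^-$ and $e^+$ be the unit vectors with zero inputs and with constant positive outputs supported on $[0,h-1]$ and $[h,L-1]$, respectively. The restricted behavior is spanned by the input coordinates and $\sin\psi\,e^-+\cos\psi\,e^+$.

Let $\mathcal V$ be spanned by the input coordinates and $v=\sin(\psi+\theta)e^-+\cos(\psi+\theta)e^+$. The plant is within angle $\theta$ of $\mathcal V$. By Lemma 2, $\sin\varphi_j=\|v_{[0,j-1]}\|$. This is smallest at $j=h$, where it equals $\sin(\psi+\theta)$. ∎

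The next result concerns every controllable LTI plant $\mathscr B$. For $0\le k<L$, let

$$\mathcal V_{k,L}=\mathbb R^{qk}\times\mathscr B|_{L-k}.$$

For $k=0$, this is the exact predictor. For $k>0$, condition (2) allows the mismatch in the last $L-k$ samples to be caused by the $k$ preceding samples. It thus admits unmodeled dynamics with finite memory.

**Theorem 3.** *Let $\mathscr B$ be a controllable LTI plant of order $n$, and let $\varphi_\infty$ be given by (3).*

*(i) Let $0<\theta<\varphi_\infty$ and $k\ge0$. There is $h$ such that $\mathcal V_{k,L}$ satisfies (1) for all sufficiently large $L$. Hence Algorithm 1 stabilizes every linear plant within angle $\theta$ of $\mathcal V_{k,L}$.*

*(ii) Let $\varphi_\infty<\theta\le\pi/2$. There is $k_0$ such that, for all $L>k\ge k_0$, every controller fails to stabilize some linear time-varying plant with $n+2$ states that is within angle $\theta$ of $\mathcal V_{k,L}$.*

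*Proof.* See Appendix D.

**Remark 2.** Part (i) shows that (10) is not vacuous. Suppose that the plant is controllable, that the noise-free Hankel matrix has rank $md+n$, and that $\widehat\Gamma$ contains all shifted rows. As $\bar\varepsilon\to0$, the numbers $\delta_1,\delta_2$ have positive limits and $\mathcal V\to\mathscr B|_L$. With $h,L$ as in part (i) for $k=0$, the test (10) is then passed for all sufficiently small noise levels.

**Remark 3.** Part (ii) uses time-varying mismatch. It does not exclude that adaptive control tolerates larger angles for particular LTI families. Also, the sharpness statements concern the angle. The conversion from noise level to angle in Corollary 1 is only an upper bound.

## 6 Examples

Consider the plant $y_t=ay_{t-1}+bu_t$ with $a\ge1$ and $b>0$. The least future energy is $Xy_0^2$, and the least past energy needed to produce $y_0$ is $y_0^2/Y$. Here $X$ and $Y$ are the positive solutions of the Riccati equations

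$$X=1+\frac{a^2X}{1+b^2X},\qquad Y=b^2+\frac{a^2Y}{1+Y}.$$

Thus $b^2X=Y$, and (3) gives $\tan\varphi_\infty=b/Y$.

### 6.1 Sharpness for exact predictors and LTI plants

Let $a>1$ and $D=-b/(a^2-1)$. The plant with trajectories $y_t=Du_t+ca^t$, $c\in\mathbb R$, is not stabilizable. On the unit circle,

$$\left|\frac{bz}{z-a}-D\right|=\frac{ab}{a^2-1}\left|\frac{az-1}{z-a}\right|=\frac{ab}{a^2-1}.$$

Take a window of this plant and extend its input by zero. Applying the bounded two-sided convolution with symbol $bz/(z-a)$ and adding $ca^t$ gives a nominal trajectory with the same input. By Parseval's identity, for small $b$ the unstabilizable plant is within angle $\theta$ of $\mathscr B|_L$ for every $L$, where $\sin\theta=ab/(a^2-1)$.

As $b\to0$, we have $Y\to a^2-1$ and hence $\theta/\varphi_\infty\to a$. Since $a$ can be arbitrarily close to one, $\varphi_\infty$ in Theorem 3(i) cannot be replaced by a larger fixed multiple, even for $k=0$ and first-order LTI plants.

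### 6.2 Why the window is held

Let $a=1$. Then $Y/b\to1$ and $\varphi_\infty\to\pi/4$ as $b\to0$. Consider the conventional scheme that solves (7) with a fixed past length $j\geq1$, applies the first predicted input, and slides the window.

With the exact predictor $P$, the future part of $P\beta$ is the least-energy continuation of its past. The future part of $\widehat w$ is $\lambda_\sigma/(1+\lambda_\sigma)$ times this continuation. For all $\lambda_\beta\ge0$ and $\lambda_\sigma>0$, the predicted input sequence is therefore a multiple of one vector $\bar u$. As $L\to\infty$, this vector converges entrywise to a geometric sequence with ratio $1/(1+Y)$. Defining $\sin\alpha=|\bar u_0|/\|\bar u\|$, we obtain

$$\limsup_{L\to\infty}\sin^2\alpha\le1-(1+Y)^{-2}=O(b).$$

Let $U$ be the plane rotation through $\alpha$, acting on the future inputs only, that makes the first entry of $\bar u$ zero. The plant is within angle $\alpha$ of the predictor $\widehat P=UP$. Since $U$ preserves the cost and the initial constraint of (7), it maps the old optimizer to the new one. The conventional scheme thus applies $u_t=0$ forever, for every choice of weights, and does not stabilize the plant.

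Now take $b$ small, then $h$ large, then $L$ large. The angle $\alpha$ becomes arbitrarily small. By Theorem 3(i) and the Lipschitz continuity of $\sin\varphi^*$, the certified angle $\varphi^*-\psi$ of the same predictor exceeds any prescribed number below $\pi/4$. So no guarantee of the form (1) holds for the conventional scheme over all predictors.

## 7 Conclusions

We showed that the closed-loop tolerance of a data-driven predictor can be certified from its own singular values. Condition (1) yields explicit decay, cost and noise bounds for all linear plants within the given angle, and it cannot be relaxed. For exact predictors of controllable plants, it asymptotically recovers the optimal gap margin of strictly causal controllers. For the short-data predictor of [1], it gives a noise threshold that can be checked before the loop is closed.

The proposed controller switches between linear gains. It remains open whether a time-invariant controller can give the same guarantee for predictors that are not shift invariant. Constraints were handled by a single initial plan, and repeated replanning is another topic for further work.

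## Appendix A. Proof of Lemma 1

Moving one delay from the controller to the plant changes neither internal stability nor the closed-loop norm. The supremum in the lemma is therefore the ordinary optimal margin of $z^{-1}G$.

Let $\Omega$ stack the normalized right coprime factors of $z^{-1}G$. Let $H$ be its Hankel operator, from signals on $t\le0$ to signals on $t\ge1$. The formula of [6, 7], transferred to discrete time by the bilinear transformation, states that the optimal margin is $\sqrt{1-\|H\|^2}$.

The trajectories $(u_t,y_{t-1})$ from rest are the signals $\Omega l$, where $l$ and $u$ determine each other causally. Their part on $t\le0$ is exactly $v^-$. Square-summable trajectories correspond to square-summable $l$, and $\|\Omega l\|=\|l\|$. The least-energy continuation thus has $l_t=0$ for $t\ge1$. For this $l$, we have $f(v^-)=\|Hl\|^2$ and $\|v^-\|^2+f(v^-)=\|l\|^2$. Finitely supported sequences are dense, so (3) equals $1-\|H\|^2$. ∎

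## Appendix B. Proof of Theorem 1

### B.1 Inertia

From (4),

$$\sin^2\varphi-r^2=\sin\varphi\cos\varphi\tan(\varphi-\theta),\qquad r^2-\sin^2\theta=\sin\theta\cos\theta\tan(\varphi-\theta),$$

and $1-r^2=\cos\theta\cos\varphi/\cos(\varphi-\theta)$. Hence $\sin\theta<r<\sin\varphi$ and

$$\frac{r^2(1-r^2)}{\sin^2\varphi-r^2}=g^2(r^2-\sin^2\theta). \tag{B.1}$$

Let $h\le j<L$. By Definition 2, $\mathcal Y_j$ contains a subspace of dimension $p(L-j)$ on which $\|Qw\|\ge\sin\varphi\|w\|$. The zero-state responses of the assumed plant to inputs starting at time $j$ form a subspace of $\mathcal U_j$ of dimension $m(L-j)$. On it, $\|Qw\|\le\sin\theta\|w\|$.

Since $\mathcal U_{j+1}\subset\mathcal Y_j\subset\mathcal U_j$, the min-max principle gives the following eigenvalue counts for the compressions of $Q$. They are exact because they add up to the dimensions of the spaces.

| Space | Eigenvalues $\ge\sin^2\varphi$ | Eigenvalues $\le\sin^2\theta$ |
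|---|---|---|
| $\mathcal Y_j$ | $p(L-j)$ | $m(L-j-1)$ |
| $\mathcal U_j$ | $p(L-j)$ | $m(L-j)$ |

Put $F=Q-r^2I$ and $F[w]=w^\top Fw$. This form is nondegenerate on each of these spaces. Passing from $\mathcal U_{j+1}$ to $\mathcal Y_j$ adds $p$ dimensions and $p$ positive eigenvalues. By Sylvester's law of inertia, $F$ is positive definite on the $F$-orthogonal complement of $\mathcal U_{j+1}$ in $\mathcal Y_j$.

### B.2 The stationary continuation

Write $P_1=\widehat P_{<j}$, and let $P_2$ contain the remaining rows. The compression of $Q$ to $\mathcal U_j$ is $I-P_2P_2^\top$. Since $P_1^\top P_1=I-P_2^\top P_2$, it has the same eigenvalues in $(0,1)$ as $P_1P_1^\top$. Thus $P_1P_1^\top$ has no eigenvalue in $(\sin^2\theta,\sin^2\varphi)$, and (5) is well defined.

Given $w$, set

$$a=(P_1P_1^\top-r^2I)^{-1}w_{[0,j-1]},\qquad w^{(j)}=(\widehat P\widehat P^\top-r^2I)\begin{bmatrix}a\\0\end{bmatrix}=\begin{bmatrix}w_{[0,j-1]}\\P_2P_1^\top a\end{bmatrix}.$$

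Because $F(\widehat P\widehat P^\top-r^2I)=-r^2(1-r^2)I$, the vector $w^{(j)}$ is $F$-orthogonal to $\mathcal U_j$. It is therefore the stationary point in Remark 1, and its input at time $j$ is $K_jw_{[0,j-1]}$. The same identity and (B.1) give

$$\begin{aligned}F[w^{(j)}]&=-r^2(1-r^2)\,w_{[0,j-1]}^\top(P_1P_1^\top-r^2I)^{-1}w_{[0,j-1]}\\&\ge-g^2(r^2-\sin^2\theta)\|w_{[0,j-1]}\|^2 .\end{aligned} \tag{B.2}$$

### B.3 Proof of (i)

Put $w^{(L)}=w$. By the control law, $w^{(j+1)}$ and $w^{(j)}$ agree up to and including $u_j$. Their difference lies in $\mathcal Y_j$ and is $F$-orthogonal to $\mathcal U_{j+1}$, so $F$ is nonnegative on it. The difference is also $F$-orthogonal to $w^{(j)}$. Hence $F[w^{(j+1)}]\ge F[w^{(j)}]$, and consequently $F[w]\ge F[w^{(h)}]$.

Write $\delta=\sin\theta$, $W=\|w\|$ and $E=\|w_{[0,h-1]}\|$. By (B.2) and the hypothesis on $\|Qw\|$,

$$r^2W^2\le(\delta W+e)^2+g^2(r^2-\delta^2)E^2.$$

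Equivalently,

$$\Big(W-\frac e{r-\delta}\Big)\Big(W+\frac e{r+\delta}\Big)\le g^2E^2 .$$

The second factor is at least as large as the first. Therefore the first is at most $gE$, which is (6).

### B.4 Proof of (ii)

Choose $j\geq h$ with $\varphi_j=\varphi^*$. The elements of $\mathcal Y_j$ that obey the given law form a subspace of dimension $p(L-j)$, since their outputs are free. The $m(L-j-1)+1$ lowest right singular vectors of $Q|_{\mathcal Y_j}$ span a subspace on which $\|Qw\|\le\sin\varphi^*\|w\|$. The two dimensions add up to $\dim\mathcal Y_j+1$, so the subspaces share a nonzero vector. ∎

## Appendix C. Proofs of Theorem 2 and its corollaries

### C.1 Proof of Theorem 2

Let $\tau_l$ and $E_l$, $l\geq0$, be the successive values of $\tau$ and $E$. Extend cycle $l$ fictitiously to time $\tau_l+L-1$, using the remaining gains $K_j$ and zero noise. The extension is again a plant trajectory, and its noise on the window has norm at most $\sqrt{pL}\,\bar\varepsilon$. By (2), the measured window satisfies

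$$\|Q\widetilde w\|\le\sin\theta\,\|\widetilde w\|+(1+\sin\theta)\sqrt{pL}\,\bar\varepsilon. \tag{C.1}$$

Applying Theorem 1(i) and discarding the fictitious samples gives

$$\|\widetilde w_{[\tau_l,\tau_{l+1}+h-1]}\|\le gE_l+\eta. \tag{C.2}$$

Either $E_{l+1}\le\rho E_l$, or all $N-1$ blocks after the initial one have norm greater than $\rho E_l$. In the second case, (C.2) gives $g_\rho E_l\le gE_l+\eta$, and therefore

$$E_{l+1}\le gE_l+\eta\le\frac{g_\rho\,\eta}{g_\rho-g}.$$

By induction, $E_l\le\max\{\rho^lE_0,\ g_\rho\eta/(g_\rho-g)\}$. If $\tau_l\le t<\tau_{l+1}$, then $t<(l+1)L$, so $l\ge\lfloor t/L\rfloor$. Now (8) follows from (C.2).

Without online noise, $E_l\le\rho^lE_0$. By (C.2), the energy on $[\tau_l+h,\tau_{l+1}+h-1]$ is at most $(g^2-1)E_l^2=\cot^2(\varphi-\theta)E_l^2$. Summing over $l$ proves (9). ∎

### C.2 Proof of Corollary 1

The Hankel matrix of the offline noise has norm at most $\zeta=\bar\varepsilon\sqrt{pd(T-d+1)}$. Let $R_d$ have orthonormal rows and kernel $\mathscr B|_d$. It annihilates the noise-free Hankel matrix, so $\|R_d\mathscr H_d(\widetilde w)\|\le\zeta$. If $\widehat U$ contains the $md+n$ leading left singular vectors of $\mathscr H_d(\widetilde w)$, it follows that $\|R_d\widehat U\|\le\zeta/\delta_2$.

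The spaces $\operatorname{im}\widehat U$ and $\mathscr B|_d$ have equal dimension, so their two directed gaps coincide. Hence $\|\widehat R_dv\|\le(\zeta/\delta_2)\|v\|$ for all $v\in\mathscr B|_d$. Each sample lies in at most $d$ windows of length $d$. For $w\in\mathscr B|_L$, this gives

$$\delta_1\|Qw\|\le\|\widehat\Gamma w\|\le\sqrt d\,\frac{\zeta}{\delta_2}\|w\|.$$

Thus (2) holds with the stated $\theta$, and (10) implies (1). ∎

### C.3 Proof of Corollary 2

Since $Qv=0$, inequality (C.1) gives, on the first window,

$$\|Q(\widetilde w-v)\|\le\sin\theta\,\|\widetilde w-v\|+\sin\theta\,\|v\|+(1+\sin\theta)\sqrt{pL}\,\bar\varepsilon.$$

The difference $\widetilde w-v$ obeys the law of Theorem 1(i), so $\|\widetilde w-v\|\le R(v)$. Condition (a) then ensures $w_t\in\mathbb W$ for $h\le t<L$. Moreover, $\|\widetilde w_{[L-h,L-1]}\|\le\|v_{[L-h,L-1]}\|+R(v)$. Theorem 2, applied from time $L-h$, and condition (b) give $\|w_t\|\le\omega$ for $t\ge L$. ∎

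## Appendix D. Proof of Theorem 3

### D.1 A splicing property

A trajectory segment of length $J\ge n+1$ and energy $E$ contains $n+1$ consecutive samples with energy at most $2(n+1)E/J$. By observability, the state at the first of these samples is bounded by a constant times their norm. By controllability, there is then a constant $c$, depending only on $\mathscr B$, with the following property.

**(S)** At some time at least $n$ steps before the last sample of the segment, the state can be reached from rest, and can be brought to rest, in $n$ steps with energy at most $cE/J$ each.

### D.2 Proof of (i)

Let $h\ge k+n+1$ and $h\le j<L$. The zero-state responses to inputs starting at time $j+1$ form a subspace $\mathcal Z\subseteq\mathcal V_{k,L}$ of dimension $m(L-j-1)$. Every subspace of $\mathcal V_{k,L}$ of dimension $m(L-j-1)+1$ contains some $v\ne0$ orthogonal to $\mathcal Z$.

Split $v=v^-+v^+$ immediately after $u_j$. By orthogonality, $v^+$ is the least-energy continuation from $(x_j,u_j)$ to the end of the window. Its energy is therefore at most the infinite-horizon value $f$. Applying (S) to the samples $k,\dots,j-1$ yields a past from rest with the same $(x_j,u_j)$ and energy at most $(1+c/(h-k))\|v^-\|^2$. By (3),

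$$\|v^+\|^2\le\Big(1+\frac c{h-k}\Big)\cot^2\varphi_\infty\,\|v^-\|^2 .$$

Lemma 2 and the min-max principle now give

$$\sin^2\varphi^*\ge\Big[1+\Big(1+\frac c{h-k}\Big)\cot^2\varphi_\infty\Big]^{-1}$$

for every $L>h$. Choose $h$ so that the right-hand side exceeds $\sin^2\theta$. Since $\psi\to0$ as $L\to\infty$, condition (1) holds for all sufficiently large $L$.

### D.3 Proof of (ii)

*A finite trajectory.* By (3), there is a past from rest $v^-\neq0$ with $\|v^-\|^2/(\|v^-\|^2+f)<\sin^2\theta$, where $f=f(v^-)>0$. Let $f_J$ be the least energy of a continuation up to time $J$. Applying (S) to samples $1,\dots,J$ of the minimizer gives a continuation $v^+$ that is at rest from time $J$ on and satisfies

$$f\le\|v^+\|^2\le(1+c/J)f_J .$$

Pad $v^-$ and $v^+$ with zeros, and put $v=v^-+v^+$, $\alpha=\|v^-\|^2/\|v\|^2$ and $z=v^--\alpha v$. For sufficiently large $J$,

$$\|z\|^2=\frac{\|v^-\|^2\|v^+\|^2}{\|v\|^2}\le\frac{\|v^-\|^2}{\|v^-\|^2+f}\Big(1+\frac cJ\Big)f_J\le f_J\sin^2\theta .$$

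Fix such a $J$ and rescale so that $f_J=1$. Let $M$ be the number of samples from the start of $v^-$ to time $J$, and set $k_0=2M$.

*A trajectory that does not converge.* Fix a controller with starting time $t_0$. Let $I_0=\{t_0-1\}$, and let $I_1,I_2,\dots$ be consecutive intervals of length $M$ starting at $t_0$. Denote by $v_i^-$, $v_i$ and $z_i$ the copies of $v^-$, $v$ and $z$ shifted to $I_i$. For scalars $a_i$, put $e=(e^u,e^y)=\sum_{i\ge1}a_iv_i^-$ and consider

$$x_{t+1}=Ax_t+B(u_t+e^u_t),\qquad y_t=Cx_t+D(u_t+e_t^u)-e_t^y. \tag{D.1}$$

Thus $w+e\in\mathscr B$. Start from $x_0=0$ with initial inputs such that $\|u_{t_0-1}\|=1$. Then $\|w_{I_0}\|\ge1$.

Suppose that $a_1,\dots,a_{i-1}$ have been chosen. Let $w'$ and $w''$ be the closed-loop trajectories on $I_i$ for $a_i=1$ and $a_i=-1$. Then

$$\Delta=\tfrac12(w'-w'')+v_i^-$$

is a zero-state trajectory of $\mathscr B$ on $I_i$.

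As long as the inputs of $w'$ and $w''$ coincide within the past part, $\Delta$ has the inputs of $v_i^-$ and hence also its outputs. So the outputs of $w'$ and $w''$ coincide, and the controller chooses the same next input. By induction, $w'$ and $w''$ agree up to and including the last input of $v_i^-$. Therefore $\frac12(w'-w'')$ is a continuation of $v_i^-$, and its energy is at least $f_J=1$.

At least one of $w'$ and $w''$ thus has norm at least one on $I_i$. Fix the corresponding sign $a_i^\circ$. Repeating this choice gives a closed-loop trajectory $w^\circ$ with $\|w^\circ_{I_i}\|\ge1$ for every $i$.

*A linear plant that produces it.* In (D.1), now set

$$a_i=c_i^\top w_{I_{i-1}},\qquad c_i=\frac{a_i^\circ\,w^\circ_{I_{i-1}}}{\|w^\circ_{I_{i-1}}\|^2},\qquad \|c_i\|\le1 .$$

This is a linear time-varying plant with two additional states. One accumulates the next inner product, and the other holds the current one. Both are overwritten before use. The trajectory $w^\circ$ is a closed-loop trajectory of this plant, so the controller does not stabilize it.

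It remains to verify (2). Every trajectory $w$ of this plant satisfies

$$w+\sum_ia_iz_i=(w+e)-\alpha\sum_ia_iv_i\in\mathscr B .$$

Let $\mathcal I$ be the set of $i\geq1$ for which $I_i$ meets $[\tau+k,\tau+L-1]$. Since $k\ge2M$, the disjoint intervals $I_{i-1}$, $i\in\mathcal I$, lie in $[\tau,\tau+L-1]$. Hence

$$\|Qw_{[\tau,\tau+L-1]}\|^2\le\sum_{i\in\mathcal I}a_i^2\|z\|^2\le\sin^2\theta\sum_{i\in\mathcal I}\|w_{I_{i-1}}\|^2\le\sin^2\theta\,\|w_{[\tau,\tau+L-1]}\|^2 .$$

The plant is therefore within angle $\theta$ of $\mathcal V_{k,L}$. ∎
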